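\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\set}[1]{\lceil #1 \rfloor}

\title{Generalized Index Coding and the Distance of a Discrete Polymatroid from Representability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Thomas and Rajan attached a generalized index coding problem to every discrete polymatroid and proved that a perfect binary linear solution yields a binary representation of a multiple of the polymatroid. The converse fails. We give a different construction and determine its optimal code length exactly, for every discrete polymatroid and among all codes. Fix a finite field $\F$. From a discrete polymatroid of rank $k\geq1$ on $r$ elements we construct, in time polynomial in $2^r$ and $k$, a problem with coded side information and coded demands whose shortest code of dimension $n$, linear or not, has length $n(\mu+\Delta)$. Here $n\mu$ is the perfect length and $\Delta$ is the distance, in the maximum norm, from the rank function to the nearest one representable over $\F$. A scalar linear code is optimal and a strong converse holds. In particular, a perfect solution exists if and only if the polymatroid is representable over $\F$. For the original problem of Thomas and Rajan in characteristic two, we show that a perfect solution exists exactly when the natural matroid of the polymatroid is binary. Otherwise every code of dimension $n$ needs at least $n$ further transmissions.
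\end{abstract}

\section{Introduction}
\label{Sec:Intro}

A sender can shorten a broadcast by using what its receivers already know. Index coding, introduced by Birk and Kol \cite{BK}, asks how short the broadcast can be. The best scalar linear code is described by the minrank parameter of Bar-Yossef \textit{et al.} \cite{BBJK}. Vector codes and nonlinear codes can be shorter, and lower bounds for them are much harder to obtain. In generalized index coding \cite{DSS}, also called linear computation broadcast, receivers know and demand linear combinations of the messages. Its capacity was found for two receivers in \cite{SJ} and for three in \cite{YJ}.

Several constructions turn questions of representability into coding problems. El Rouayheb \textit{et al.} \cite{ESG} related multilinear representations of a matroid to perfect linear index codes, and Muralidharan and Rajan \cite{MR} extended their construction to discrete polymatroids. Blasiak \textit{et al.} \cite{BKL} attached to a matroid a problem whose broadcast rate meets its lower bound whenever the matroid is representable over some finite field. These problems do not depend on a field, so their broadcast rates cannot tell over which field a representation exists. Even the existence of a perfect linear solution of some dimension for the problems of \cite{ESG} is undecidable, by a theorem of K\"uhne and Yashfe \cite{KY}.

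The closest earlier work is that of Thomas and Rajan \cite{TR}, who used coded side information. From a discrete polymatroid $\D$ they built a problem $\cI_\D$ and showed that a perfect binary linear solution of dimension $n$ makes $n\D$ representable over $\mathbb{F}_2$ \cite[Theorem 2]{TR}. They gave a counterexample to the converse. For matroids and scalar binary linear codes they obtained an equivalence \cite[Theorem 3]{TR}. They left other fields and non-representable polymatroids for further study.

We obtain an equivalence for all discrete polymatroids, over each finite field and for arbitrary codes, and we find the optimal length in the non-representable case as well. For a fixed field $\F$ the contributions are the following.

\begin{itemize}
\item From a discrete polymatroid $\D$ of rank $k\geq1$ on $r$ elements we construct, in time polynomial in $2^r$ and $k$, a generalized index coding problem $\cJ_\D$. Its optimal length in dimension $n$ exceeds the perfect length by exactly $n\Delta_q(\D)$, where $\Delta_q(\D)$ is the distance of $\D$ from representability over $\F$ (Theorem \ref{thm:main}). The problem $\cJ_\D$ differs from $\cI_\D$, and some of its demands are coded.
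\item The same method converts any generalized index coding problem, in polynomial time, into one whose broadcast rate is a known integer plus the optimal scalar linear length of the original problem (Corollary \ref{cor:scalar}).
\item In characteristic two, $\cI_\D$ has a perfect solution of any kind if and only if the natural matroid of $\D$ is binary. Otherwise its broadcast rate exceeds the perfect rate by at least one, and this is sharp (Theorem \ref{thm:old}). This contains Theorems 2 and 3 of \cite{TR}.
\end{itemize}

Our construction passes through polynomial equations, which were related to scalar linear network codes by Dougherty \textit{et al.} \cite{DFZ}. The difficulty is the lower bound for all other codes. We use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT} to extract from a short code some matrices that satisfy the equations up to errors of small rank. We then prove a Nullstellensatz for such matrices with only a polynomial loss.

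Sections \ref{Sec:GIC} and \ref{Sec:DPM} collect the definitions. Section \ref{Sec:Poly} constructs and solves a coding problem for a system of equations. Section \ref{Sec:Main} applies it to discrete polymatroids, Section \ref{Sec:Old} treats $\cI_\D$, and Section \ref{Sec:Concl} concludes.

\textit{Notations:} We write $\set{m}$ for $\{1,\ldots,m\}$ and $\epsilon_i$ for the $i$th unit vector. The field $\F$ has characteristic $p$. Logarithms and the entropy $\HH$ are taken to base $q$. Constants implied by $O(\cdot)$ depend only on $q$.

\section{Generalized Index Coding}
\label{Sec:GIC}

\begin{definition}
A generalized index coding problem over $\F$ consists of $m$ messages and a finite set of receivers. Each receiver knows a set of linear forms in the messages, its \textit{Has-set}, and demands one linear form. In dimension $n$ the messages lie in $\F^n$ and the forms act coordinatewise. A code of dimension $n$ and length $l$ is a map $f:\F^{mn}\to\F^l$, not necessarily linear, such that every receiver can compute its demand from the value of $f$ and the values of its Has-set.
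\end{definition}

A receiver with several demands is regarded as several receivers. A code is scalar if $n=1$. The broadcast rate $\beta$ is the infimum of $l/n$ over all codes. As in \cite{ESG,TR}, $\mu$ is the largest number of receivers sharing a Has-set, and a code is \textit{perfect} if $l=n\mu$.

A set of message vectors is \textit{admissible} for a receiver if any two of its elements that agree on the Has-set also agree on the demand. The sets admissible for all receivers are the independent sets of the confusion graph \cite{BBJK}.

Consider any encoder of dimension $n$ and length $l$ and any decoders. Let $P$ be the probability that all receivers decode correctly when the messages are uniform. The correctly decoded message vectors with a given codeword form an admissible set. Hence some set $\Gamma$, admissible for all receivers, satisfies
\begin{equation}
\label{eq:fibre}
|\Gamma|\geq P\,q^{mn-l}.
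\end{equation}
For a code we have $P=1$.

\section{Matroids and Discrete Polymatroids}
\label{Sec:DPM}

\subsection{Matroids}

We follow the terminology of \cite{Ox}. By Tutte's theorem \cite{Tu}, a matroid is binary if and only if it has no minor isomorphic to the uniform matroid $U_{2,4}$. Every minor can be obtained by contracting an independent set and deleting a coindependent set \cite{Ox}. So a non-binary matroid of rank $k$ has an independent set $I$ of size $k-2$ and four further elements that form $U_{2,4}$ when $I$ is contracted.

\subsection{Discrete Polymatroids}

Let $\rho$ be a monotone, submodular, integer valued function on the subsets of $\set{r}$ with $\rho(\emptyset)=0$. The discrete polymatroid $\D$ with rank function $\rho$ is the set of $u\in\mathbb{Z}_{\geq0}^r$ with $\sum_{i\in S}u_i\leq\rho(S)$ for all $S$. Its rank is $k=\rho(\set{r})$, and we assume $k\geq1$. The polymatroid with rank function $n\rho$ is $n\D$. We call $\D$ representable over $\F$ if there are subspaces $V_1,\ldots,V_r$ of an $\F$-vector space with $\dim\sum_{i\in S}V_i=\rho(S)$ for all $S$.

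\begin{definition}
The distance of $\D$ from representability over $\F$ is
\[
\Delta_q(\D)=\min_{\rho'}\max_{S\subseteq\set{r}}|\rho(S)-\rho'(S)|,
\]
where $\rho'$ runs over the rank functions of the discrete polymatroids on $\set{r}$ that are representable over $\F$.
\end{definition}

This integer is zero exactly when $\D$ is representable over $\F$. The choice $\rho'=0$ shows that it is at most $k$.

Take disjoint sets $\zeta_i$ with $|\zeta_i|=\rho(\{i\})$. The \textit{natural matroid} $\cN(\D)$ has ground set $\bigcup_i\zeta_i$, and a set $I$ is independent when $(|I\cap\zeta_i|)_{i\in\set{r}}\in\D$. This classical construction gives a matroid in which $\bigcup_{i\in S}\zeta_i$ has rank $\rho(S)$; see \cite{BCF}.

\section{Generalized Index Coding from Polynomial Equations}
\label{Sec:Poly}

\subsection{The Construction}

Let $g_1,\ldots,g_J$ and $h_1,\ldots,h_k$ be polynomials of degree at most three in $\F[x_1,\ldots,x_N]$, where $N,k\geq1$. Let $\cV\subseteq\F^N$ be the set of common zeros of the $g_j$, and let $\tau$ be the number of indices $j$ such that $h_j$ vanishes on all of $\cV$. Throughout this section we assume:
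\begin{itemize}
\item[(A)] There is a point $\xi\in\cV$ at which exactly $\tau$ of the $h_j$ vanish.
\end{itemize}
The construction uses neither $\xi$ nor $\tau$.

Let $\cP$ be the span of all monomials of degree at most three and all powers $x_i^j$ with $j\leq q$, and put $M=\dim\cP=O(N^3)$. Every divisor of a monomial in $\cP$ lies in $\cP$. Let $\cG\subseteq\cP$ be the span of the $g_j$ and the $x_i^q-x_i$. Since $\cV\neq\emptyset$, we have $1\notin\cG$. Gaussian elimination therefore gives a linear form $\chi$ on $\cP$ with $\chi(\cG)=0$ and $\chi(1)=1$.

For a positive integer $K$ the problem $\cJ_K$ is defined as follows.
\begin{itemize}
\item[(i)] The messages are the coefficients of $2K$ polynomials $a^\kappa,b^\kappa\in\cP$, $\kappa\in\set{K}$, together with $y_1,\ldots,y_k$. Thus $m=2MK+k$.
\item[(ii)] There are four types of receivers.

Receivers in $R_1$: For each $\kappa$ and each $\gamma\in\F\cup\{x_1,\ldots,x_N\}$, one receiver knows the non-constant coefficients of the polynomial $a^\kappa-\gamma b^\kappa$ and demands its constant term.

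Receivers in $R_2$: For each $\kappa$, one receiver knows $b^\kappa$ modulo $\cG+\F$ and demands $\chi(b^\kappa)$.

Receivers in $R_3$: There are $2K$ receivers that know the non-constant coefficients of all $2K$ polynomials. Each demands a different one of the $2K$ constant terms.

Receivers in $R_4$: For each $\kappa$ and each $j\in\set{k}$, one receiver knows all coefficients of $b^\kappa+h_jy_j$ and demands $y_j$.
\end{itemize}
To know a vector modulo a subspace means to have as Has-set a basis of the forms that vanish on the subspace.

In dimension $n$ the polynomials lie in $\cP_n=\cP\otimes\F^n$, that is, their coefficients are in $\F^n$. We put $\cG_n=\cG\otimes\F^n$ and
\[
\omega=(M-1)n.
\]

\subsection{Matrices That Almost Commute}

For square matrices $T_1,\ldots,T_N$ and a polynomial $g$, define $g(T)$ by replacing each monomial $x_1^{e_1}\cdots x_N^{e_N}$ with $T_1^{e_1}\cdots T_N^{e_N}$.

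Bauer \textit{et al.} \cite[Theorem 5.1]{BBG} proved that approximate representations of a finite-dimensional algebra are close in rank to exact ones. Their loss grows with the dimension of the algebra, which here would be $q^N$. The next lemma loses only a polynomial factor. Its proof borrows the random self-reduction of low-degree polynomials \cite{BF}, the comparison of two directions on a grid from low-degree testing \cite{RS}, and the shifted registers and sums over roots of unity used in amortized and catalytic computation \cite{Po,CM}.

\begin{lemma}
\label{lem:null}
Let $T_1,\ldots,T_N\in\F^{n\times n}$ satisfy
\[
\rank(T_iT_j-T_jT_i)\leq\delta,\qquad\rank(T_i^q-T_i)\leq\delta
\]
for all $i,j$. Let $h$ and finitely many $f_j$ be polynomials of degree at most $q+3$ with $\Theta$ terms in total. If $h$ vanishes at every common zero of the $f_j$ in $\F^N$, then
\[
\rank h(T)\leq\sum_j\rank f_j(T)+O\big((\Theta+N)N^4\delta\big).
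\]
\end{lemma}

\begin{IEEEproof}
The kernel of $T_i^q-T_i$ is invariant under $T_i$ and has codimension at most $\delta$. Keep $T_i$ on this kernel and redefine it to be zero on a complement. The ranks of $h(T)$ and the $f_j(T)$ change by $O(\Theta\delta)$ in total. So we may assume that $T_i^q=T_i$ and that all commutators have rank at most $5\delta$. The matrices $E_{i,c}=I-(T_i-cI)^{q-1}$, $c\in\F$, are then orthogonal idempotents with
\[
\sum_cE_{i,c}=I,\qquad\sum_ccE_{i,c}=T_i.
\]
The commutator of $E_{i,c}$ and $E_{j,c'}$ has rank $O(\delta)$.

\textit{A certificate of low degree.} Put $d=N(q-1)+q+3$. Let $G_j$ be the function on $\F^N$ that equals $h/f_j$ where $j$ is the first index with $f_j\neq0$, and equals zero elsewhere. Represent it by a polynomial of degree at most $N(q-1)$. Then $h-\sum_jf_jG_j$ vanishes on $\F^N$. Division by the $x_i^q-x_i$ therefore leaves no remainder, and it does not raise the degree. Add these $N$ polynomials, which vanish at $T$, to the list of the $f_j$. We obtain an identity
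\begin{equation}
\label{eq:cert}
h=\sum_jf_jG_j,\qquad\deg(f_jG_j)\leq d.
\end{equation}
The $G_j$ may have exponentially many terms, so we do not substitute $T$ into them. We evaluate them on a larger space instead.

\textit{Shift operators.} Choose an extension field $\E$ of $\F$ with $d+1<|\E|\leq q(d+1)$. Then
\begin{equation}
\label{eq:roots}
\sum_{\lambda\in\E^*}\lambda^j=0\qquad(1\leq j\leq d).
\end{equation}
We work with linear operators on the space of functions $\varphi:\E^N\times\E^N\to\E^n$, whose argument is written $(s,t)$. Put $\|A\|=\rank(A)/|\E|^{2N}$. This quantity is subadditive and does not increase when $A$ is multiplied by another operator. An $n\times n$ matrix $A$ acts on the values of $\varphi$, and then $\|A\|$ is its ordinary rank.

For $v=(v_1,v_2)\in\E^2$ define
\[
(C_i(v)\varphi)(s,t)=\sum_{c\in\F}E_{i,c}\,\varphi(s+cv_1\epsilon_i,\,t+cv_2\epsilon_i)
\]
and $C(v)=C_1(v)\cdots C_N(v)$. We have $C_i(0)=I$ and $C_i(v+v')=C_i(v)C_i(v')$, so these operators are invertible. Translations of the argument commute with each other and with the $E_{i,c}$. Hence the commutator of $C_i(v)$ with $C_j(v')$, or with $T_j$, has $\|\cdot\|=O(\delta)$. At most $N^2$ exchanges of adjacent factors give
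\begin{equation}
\label{eq:add}
\|C(v+v')-C(v)C(v')\|=O(N^2\delta).
\end{equation}

For $\lambda,\nu\in\E^*$ and a polynomial $G$, let $[G]_{\lambda,\nu}$ be multiplication by the scalar function $G(\lambda s+\nu t)$. Put
\begin{align*}
\pi_{\lambda,\nu}(G)&=C(\lambda^{-1},0)\,[G]_{\lambda,\nu}\,C(\lambda^{-1},0)^{-1},\\
\pi'_{\lambda,\nu}(G)&=C(0,\nu^{-1})\,[G]_{\lambda,\nu}\,C(0,\nu^{-1})^{-1}.
\end{align*}
Both maps are algebra homomorphisms in $G$. The translations occurring in $C(\lambda^{-1},-\nu^{-1})$ fix $\lambda s+\nu t$, so this operator commutes with $[G]_{\lambda,\nu}$. Thus $\pi'_{\lambda,\nu}(G)$ is also the conjugate of $[G]_{\lambda,\nu}$ by $C(0,\nu^{-1})C(\lambda^{-1},-\nu^{-1})$. By (\ref{eq:add}) and $\|A^{-1}-B^{-1}\|=\|A-B\|$,
\begin{equation}
\label{eq:two}
\|\pi_{\lambda,\nu}(G)-\pi'_{\lambda,\nu}(G)\|=O(N^2\delta)
\end{equation}
uniformly in $G$.

The operator $[x_i]_{\lambda,\nu}=\lambda s_i+\nu t_i$ commutes with $C_j(v)$ for $j\neq i$. Conjugating it by $C_i(\lambda^{-1},0)$ adds $\sum_ccE_{i,c}=T_i$. Moving $T_i$ past the remaining factors gives
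\begin{equation}
\label{eq:var}
\|\pi_{\lambda,\nu}(x_i)-(T_i+\lambda s_i+\nu t_i)\|=O(N\delta).
\end{equation}

\textit{Averaging.} Define
\[
\widehat G=\sum_{\lambda,\nu\in\E^*}\pi_{\lambda,\nu}(G).
\]
This sum has $O(N^2)$ terms and is linear in $G$. Also $\widehat1=I$, because $|\E^*|=-1$ in $\E$. Let $\deg G<d$. By (\ref{eq:var}), up to an error with $\|\cdot\|=O(N^3\delta)$, the operator $\widehat{x_iG}$ equals
\[
T_i\widehat G+s_i\sum_{\lambda,\nu}\lambda\,\pi_{\lambda,\nu}(G)+t_i\sum_{\lambda,\nu}\nu\,\pi_{\lambda,\nu}(G).
\]
The last sum is zero. Indeed, the conjugating operator in $\pi_{\lambda,\nu}$ does not depend on $\nu$, and $\sum_\nu\nu\,G(\lambda s+\nu t)=0$ by (\ref{eq:roots}). In the same way $\sum_{\lambda,\nu}\lambda\,\pi'_{\lambda,\nu}(G)=0$, so (\ref{eq:two}) bounds the other sum. Therefore
\[
\|\widehat{x_iG}-T_i\widehat G\|=O(N^4\delta).
\]
Applying this at most $q+3$ times gives $\|\widehat{wG}-w(T)\widehat G\|=O(N^4\delta)$ for each monomial $w$ of degree at most $q+3$ with $\deg(wG)\leq d$. Use this for every term of $h$ with $G=1$, and for every term of $f_j$ with $G=G_j$. By (\ref{eq:cert}),
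\[
\Big\|h(T)-\sum_jf_j(T)\widehat{G_j}\Big\|=O\big((\Theta+N)N^4\delta\big).
\]
Since $\|f_j(T)\widehat{G_j}\|\leq\rank f_j(T)$, the lemma follows.
\end{IEEEproof}

\subsection{Large Admissible Sets}

We need two results on a finite nonempty subset $\Sigma$ of an $\mathbb{F}_p$-vector space. Let $L\geq2$.
\begin{itemize}
\item \textit{Balog--Szemer\'edi--Gowers theorem} \cite[Section 2.5]{TV}. If $\sigma_1-\sigma_2=\sigma_3-\sigma_4$ has at least $|\Sigma|^3/L$ solutions in $\Sigma$, then some $\Sigma_1\subseteq\Sigma$ has $|\Sigma_1|\geq L^{-O(1)}|\Sigma|$ and $|\Sigma_1+\Sigma_1|\leq L^{O(1)}|\Sigma_1|$.
\item \textit{Polynomial Freiman--Ruzsa theorem} \cite[Theorem 1.1]{GGMT}. If $|\Sigma+\Sigma|\leq L|\Sigma|$, then $\Sigma$ is covered by $L^{O(1)}$ cosets of a subgroup of size at most $|\Sigma|$.
\end{itemize}

In this subsection we consider one pair $(a,b)=(a^\kappa,b^\kappa)$. Call $\Sigma\subseteq\cP_n^2$ \textit{good} if it is admissible for the receivers of this pair in $R_1$ and $R_2$. On a good set each of $a$, $a-b$ and $b$ is determined by its non-constant coefficients. For $a$ and $a-b$ this follows from $R_1$ with $\gamma=0,1$, and for $b$ it follows from $R_2$ and $\chi(1)=1$. So each of the three takes at most $q^\omega$ values, and $|\Sigma|\leq q^{2\omega}$. Put
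\[
B_\gamma=\{(a,b)\in\cP_n^2:a=\gamma b\},\qquad B_*=\cP_n\times\cG_n,
\]
with $\gamma$ as in $R_1$. We identify $\F^n\times\F^n$ with the pairs of constant polynomials.

\begin{lemma}
\label{lem:add}
Let $\Sigma$ be good and $|\Sigma|\geq q^{2\omega-e}$, where $e\geq1$. There are a subset $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\geq q^{2\omega-O(e)}$ and an additive map $\Psi:\cP_n^2\to\F^n\times\F^n$ with the following properties. The map $\Psi$ is constant on $\Sigma'$, it is the identity on $\F^n\times\F^n$, and $|\Psi(B)|\leq q^{n+O(e)}$ for $B=B_*$ and every $B=B_\gamma$.
\end{lemma}

\begin{IEEEproof}
We first count additive quadruples, using conditionally independent trials as in \cite{Tao}. Choose $\sigma_0$ uniformly in $\Sigma$. Choose $\sigma_1$ uniformly among the points of $\Sigma$ with the same value of $a-b$ as $\sigma_0$. Then choose $\sigma_2$ uniformly among the points of $\Sigma$ with the same $b$ as $\sigma_1$. Each $\sigma_i=(a_i,b_i)$ is uniform on $\Sigma$. Hence $\HH(\sigma_1|\sigma_0)$ and $\HH(\sigma_2|\sigma_0,\sigma_1)$ are at least $\omega-e$. Put
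\begin{align*}
u&=a_1-a_0=b_1-b_0,\\
u'&=a_2-a_1=(a_2-b_2)-(a_1-b_1).
\end{align*}
The variable $u$ is a function of $(a_0,a_1)$ and also of $(b_0,b_1)$. Submodularity gives $\HH(u)+\HH(\sigma_0,\sigma_1)\leq4\omega$, so $\HH(u)\leq\omega+2e$. The two expressions for $u'$ give $\HH(u')\leq\omega+2e$ in the same way. Since $\sigma_2-\sigma_0=(u+u',u)$ and $\sigma_1=\sigma_0+(u,u)$,
\[
\HH(\sigma_2-\sigma_0)\leq2\omega+4e,\qquad\HH(\sigma_0,\sigma_2)\geq4\omega-3e.
\]
Take two copies of $(\sigma_0,\sigma_2)$ that have the same difference and are independent given it. Their joint entropy is
\[
2\HH(\sigma_0,\sigma_2)-\HH(\sigma_2-\sigma_0)\geq6\omega-10e.
\]
So $\Sigma$ has at least $q^{-10e}|\Sigma|^3$ additive quadruples. The two quoted theorems now give a subgroup $W$ with $|W|\leq q^{2\omega}$ and a coset of $W$ containing at least $q^{2\omega-\delta}$ points of $\Sigma$, where $\delta=O(e)$. In particular $\Sigma$ has density at least $q^{-\delta}$ in this coset, and $W$ has index at most $q^{2n+\delta}$ in $\cP_n^2$.

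Let $(B,U)$ be one of the pairs
\[
(B_\gamma,\F^n\times0),\qquad(B_*,0\times\F^n),\qquad(0,\F^n\times\F^n).
\]
In each case $B\cap U=0$. Since $\Sigma$ is good, a difference of two of its points that lies in $B+U$ lies in $B$. So each coset of $W\cap(B+U)$ meets $\Sigma$ within a single coset of $W\cap B$. The density bound gives
\begin{equation}
\label{eq:index}
[\,W\cap(B+U):W\cap B\,]\leq q^\delta.
\end{equation}
In the first two cases $|U|=q^n$, and it follows that
\[
[B:W\cap B]\leq q^{\delta-n}[B+U:W\cap(B+U)]\leq q^{n+2\delta}.
\]

In the third case (\ref{eq:index}) says that $W_0=W\cap(\F^n\times\F^n)$ has size at most $q^\delta$. Take an $\mathbb{F}_p$-complement of $W_0$ in $W$ and extend it to a complement of $\F^n\times\F^n$ in $\cP_n^2$. Let $\Psi$ be the projection onto $\F^n\times\F^n$ along this complement. Then $|\Psi(W)|\leq q^\delta$. Consequently $|\Psi(B)|\leq q^{n+3\delta}$ in the first two cases, and $\Psi$ is constant on some $q^{2\omega-2\delta}$ or more points of $\Sigma$.
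\end{IEEEproof}

\begin{lemma}
\label{lem:key}
In the setting of Lemma \ref{lem:add}, every $h\in\cP$ that vanishes on $\cV$ satisfies
\[
\big|\Sigma'+\{(0,hv):v\in\F^n\}\big|\leq q^{O(M^4e)}\,|\Sigma'|.
\]
\end{lemma}

\begin{IEEEproof}
For additive maps write $\phi\sim\phi'$ if the image of $\phi-\phi'$ has size $q^{O(e)}$. For matrices this means that the difference has rank $O(e)$. We use the following observation. If $|\Psi(B)|\leq q^{n+O(e)}$ and an additive map $\theta$ vanishes on a subgroup of $\Psi(B)$ of size $q^n$, then $\theta\Psi\sim0$ on $B$.

Write $\Psi=(\Psi_1,\Psi_2)$, $\phi'(a)=\Psi_1(a,0)$ and $\phi(b)=\Psi_2(0,b)$. Since $B_0=0\times\cP_n$ contains $0\times\F^n$, we have $\Psi_1\sim0$ on $B_0$. Since $B_*$ contains $\F^n\times0$, we have $\Psi_2\sim0$ on $B_*$. Thus
\[
\Psi\sim\phi'\times\phi,\qquad\phi\sim0\text{ on }\cG_n.
\]
For $c\in\F$ the group $B_c$ contains $\{(cv,v):v\in\F^n\}$. Taking $\theta(v_1,v_2)=v_1-cv_2$ gives $\phi'(cb)\sim c\phi(b)$ as maps of $b$. The case $c=1$ gives $\phi'\sim\phi$, and hence $\phi(cb)\sim c\phi(b)$. Define
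\[
\Phi(b)=-\sum_{c\in\F^*}c^{-1}\phi(cb).
\]
The map $\Phi$ is $\F$-linear. As $q-1=-1$ in $\F$, it is the identity on constants and $\Phi\sim\phi$. So $\Psi\sim\Phi\times\Phi$, and the observation also applies to $\Phi\times\Phi$.

For $g\in\cP$ let $\Phi_g$ be the matrix of $v\mapsto\Phi(gv)$, and put $T_i=\Phi_{x_i}$. Then $\Phi_1=I$, and $\Phi_g\sim0$ for $g\in\cG$. The image of $B_{x_i}$ under $\Phi\times\Phi$ contains $\{(T_iv,v):v\in\F^n\}$. Taking $\theta(v_1,v_2)=v_1-T_iv_2$ gives
\[
\Phi_{x_ig}\sim T_i\Phi_g\quad\text{whenever }g,\ x_ig\in\cP.
\]
It follows that $T_iT_j\sim\Phi_{x_ix_j}\sim T_jT_i$, and that $\Phi_w\sim w(T)$ for each monomial $w\in\cP$. In particular $T_i^q\sim T_i$, and $\rank(\Phi_g-g(T))=O(Me)$ for all $g\in\cP$.

Apply Lemma \ref{lem:null} to $h$, with a basis of $\cG$ as the $f_j$. Here $\delta=O(e)$ and $\sum_j\rank f_j(T)=O(M^2e)$, while $\Theta+N$ and $N^4$ are both $O(M^2)$. We obtain $\rank\Phi_h=O(M^4e)$. So $\Psi(0,hv)$ takes $q^{O(M^4e)}$ values as $v$ varies. The sumset in the statement therefore lies in that many cosets of $\ker\Psi$. Each coset has size $q^{2\omega}\leq q^{O(e)}|\Sigma'|$.
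\end{IEEEproof}

\subsection{The Optimal Length}

Lemma \ref{lem:key} limits what a code can save on the $y_j$ by spending more on the pairs $(a^\kappa,b^\kappa)$. When there are enough pairs, the cost outweighs the saving.

\begin{theorem}
\label{thm:poly}
There is an integer $c_q$, depending only on $q$, such that the following hold for $\cJ_K$ under assumption (A) whenever $K\geq c_qkM^4$.
\begin{enumerate}
\item We have $\mu=2K$, and there is a scalar linear code of length $2K+\tau$.
\item Any encoder of dimension $n$ and length $l$, with any decoders, has success probability
\[
P\leq q^{\,l-n(2K+\tau)+K}.
\]
\item For every $n$, the shortest code of dimension $n$ has length $n(2K+\tau)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) We may assume $K\geq N+k+q+1$, which is the number of receivers outside $R_3$ with a given $\kappa$. A nonempty Has-set outside $R_3$ involves exactly one pair $(a^\kappa,b^\kappa)$, and only the $K$ receivers in $R_2$ can have an empty Has-set. So $R_3$ is the largest group and $\mu=2K$.

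Take $\xi$ from (A). Transmit $a^\kappa(\xi)$ and $b^\kappa(\xi)$ for all $\kappa$, and the $\tau$ messages $y_j$ with $h_j(\xi)=0$. A receiver in $R_1$ computes the value of $a^\kappa-\gamma b^\kappa$ at $\xi$ and subtracts the non-constant part. Receivers in $R_3$ do likewise with their own polynomials. The form $b\mapsto\chi(b)-b(\xi)$ vanishes on $\cG+\F$, so a receiver in $R_2$ knows its value and recovers $\chi(b^\kappa)$. A receiver in $R_4$ computes $h_j(\xi)y_j$. This gives $y_j$ unless $h_j(\xi)=0$, in which case $y_j$ was transmitted.

2) Let $\Gamma$ be admissible for all receivers. For $y=(y_1,\ldots,y_k)$, let $\Gamma_\kappa(y)$ be the set of values of $(a^\kappa,b^\kappa)$ that occur together with $y$ in $\Gamma$. The set $\bigcup_y\Gamma_\kappa(y)$ is good, so it has at most $q^{2\omega}$ elements. Fix $\kappa$ and an integer $e\geq1$, and let
\[
Y=\{y:|\Gamma_\kappa(y)|\geq q^{2\omega-e}\}.
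\]
We claim that, for a constant $c_0$ depending only on $q$,
\begin{equation}
\label{eq:Y}
|Y|\leq q^{(k-\tau)n+c_0kM^4e}.
\end{equation}

We may assume $\tau\geq1$ and $Y\neq\emptyset$. Put $Y_\sigma=\{y\in Y:\sigma\in\Gamma_\kappa(y)\}$, so that $\sum_\sigma|Y_\sigma|\geq|Y|q^{2\omega-e}$. Let $\Sigma$ be the set of $\sigma$ with $|Y_\sigma|\geq\frac12|Y|q^{-e}$. The other $\sigma$ contribute at most $\frac12|Y|q^{2\omega-e}$ to the sum. Hence $\Sigma$ is a good set with $|\Sigma|\geq q^{2\omega-e-1}$. Let $\Sigma'$ be the subset given by Lemma \ref{lem:add} with $e+1$ in place of $e$.

Let $j$ be one of the $\tau$ indices for which $h_j$ vanishes on $\cV$. Let $n_j(\sigma)$ be the number of values of $y_j$ on $Y_\sigma$. By admissibility for $R_4$, the map
\[
(\sigma,y_j)\mapsto\sigma+(0,h_jy_j)
\]
is injective on the pairs that occur in $\Gamma$. Lemma \ref{lem:key} gives
\[
\sum_{\sigma\in\Sigma'}n_j(\sigma)\leq q^{O(M^4e)}|\Sigma'|.
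\]
So for some $\sigma\in\Sigma'$ the arithmetic mean of the $\tau$ numbers $n_j(\sigma)$ is at most $q^{O(M^4e)}$. Their product is then at most $q^{O(\tau M^4e)}$. The remaining $k-\tau$ coordinates of $y$ take at most $q^{(k-\tau)n}$ values. This bounds $|Y_\sigma|$, and $|Y|\leq2q^e|Y_\sigma|$ proves (\ref{eq:Y}).

By the inequality of arithmetic and geometric means,
\[
|\Gamma|\leq\sum_y\prod_\kappa|\Gamma_\kappa(y)|\leq\frac1K\sum_\kappa\sum_y|\Gamma_\kappa(y)|^K.
\]
For each $\kappa$, group the $y$ with $\Gamma_\kappa(y)\neq\emptyset$ by the least integer $e\geq1$ with $|\Gamma_\kappa(y)|\geq q^{2\omega-e}$. Within a group $|\Gamma_\kappa(y)|\leq q^{2\omega-e+1}$. If $c_q\geq c_0+1$, then (\ref{eq:Y}) gives
\begin{align*}
|\Gamma|&\leq q^{2\omega K+(k-\tau)n+K}\sum_{e\geq1}q^{(c_0kM^4-K)e}\\
&\leq q^{2\omega K+(k-\tau)n+K}.
\end{align*}
Since $mn=2\omega K+(2K+k)n$, the bound on $P$ follows from (\ref{eq:fibre}).

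3) Using the code of 1) on each coordinate gives length $n(2K+\tau)$. Conversely, apply 2) to $t$ parallel copies of a code of dimension $n$ and length $l$. This gives $tl\geq tn(2K+\tau)-K$ for every $t$, so $l\geq n(2K+\tau)$.
\end{IEEEproof}

\section{Generalized Index Coding from Discrete Polymatroids}
\label{Sec:Main}

We now express the distance from representability by cubic equations. Let $\D$ have ground set $\set{r}$, rank function $\rho$ and rank $k$. Introduce variables $z_1,\ldots,z_k$ with the equations
\begin{equation}
\label{eq:z}
z_j^2=z_j\ \ (j\leq k),\qquad z_{j+1}z_j=z_{j+1}\ \ (j<k).
\end{equation}
The solutions consist of $t$ ones followed by $k-t$ zeros, for $0\leq t\leq k$. Put $Z=\diag(z_1,\ldots,z_k)$ and $h_j=1-z_j$.

Let $A_1,\ldots,A_r$ be $2k\times2k$ matrices of variables, and let $A_S$ be the concatenation of the $A_i$ with $i\in S$. For each nonempty $S\subseteq\set{r}$ impose, entry by entry,
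\begin{align}
A_S&=Q_{S,1}Q_{S,2}+Q_{S,3}\,Z\,Q_{S,4},\label{eq:up}\\
I_{\rho(S)}&=Q_{S,5}\,A_S\,Q_{S,6}+Q_{S,7}\,Z\,Q_{S,8}.\label{eq:low}
\end{align}
The $Q_{S,i}$ are matrices of new variables. The matrix $Q_{S,1}$ has $\rho(S)$ columns, and the other sizes are forced. If $\rho(S)=0$, the first product in (\ref{eq:up}) is zero and (\ref{eq:low}) is empty.

\begin{definition}
The problem $\cJ_\D$ is the problem $\cJ_K$ of the equations (\ref{eq:z})--(\ref{eq:low}) and the polynomials $h_1,\ldots,h_k$, with $K=c_qkM^4$.
\end{definition}

\begin{theorem}
\label{thm:main}
Fix a finite field $\F$, and let $\D$ be a discrete polymatroid of rank $k\geq1$ on $\set{r}$. The problem $\cJ_\D$ can be constructed from the rank function in time polynomial in $2^r$ and $k$. For every $n$, its shortest code of dimension $n$, linear or not, has length
\[
n\big(\mu+\Delta_q(\D)\big),
\]
and this length is attained by repeating a scalar linear code. At any fixed rate below $\mu+\Delta_q(\D)$ the success probability tends to zero exponentially in $n$. In particular, the following are equivalent.
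\begin{enumerate}
\item $\D$ is representable over $\F$.
\item $\cJ_\D$ has a perfect scalar linear solution.
\item $\cJ_\D$ has a code of some dimension $n$ and length less than $n(\mu+1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
There are $N=O(2^rrk^2)$ variables and $O(2^rrk^2)$ equations. So $M$, $K$ and the numbers of messages and receivers are polynomial in $2^r$ and $k$. The Has-sets and demands are written down directly or found by Gaussian elimination.

Fix a solution of (\ref{eq:z}) with $t$ ones, and fix the matrices $A_i$. The product $Q_{S,1}Q_{S,2}$ ranges over all matrices of its size with rank at most $\rho(S)$. The product $Q_{S,5}A_SQ_{S,6}$ ranges over those of rank at most $\rank A_S$. The two products containing $Z$ range over those of rank at most $t$. Hence (\ref{eq:up}) can be solved exactly when $\rank A_S\leq\rho(S)+t$, and (\ref{eq:low}) exactly when $\rho(S)\leq\rank A_S+t$.

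The function $S\mapsto\rank A_S$ is a representable rank function, so every point of $\cV$ has $t\geq\Delta_q(\D)$. A nearest representable polymatroid has rank at most $k+\Delta_q(\D)\leq2k$, so it is represented by the column spaces of $2k\times2k$ matrices. Thus some point of $\cV$ has $t=\Delta_q(\D)$. Since $h_j$ vanishes exactly when $j\leq t$, assumption (A) holds with $\tau=\Delta_q(\D)$. All the assertions now follow from Theorem \ref{thm:poly} and the fact that $\Delta_q(\D)$ is a non-negative integer.
\end{IEEEproof}

\begin{example}
\label{Eg:TR}
Let $r=3$, $\rho\{1\}=\rho\{2\}=\rho\{2,3\}=2$, $\rho\{3\}=1$, and let the other nonempty sets have rank three. This polymatroid is representable over $\mathbb{F}_2$, yet $\cI_\D$ has no perfect scalar binary linear solution \cite[Example 4]{TR}. By Theorem \ref{thm:main}, the problem $\cJ_\D$ has one.
\end{example}

\begin{example}
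Let $\D$ have the rank function of $U_{2,4}$. It is not representable over $\mathbb{F}_2$, and it is at distance one from the binary matroid $U_{1,4}$. So $\Delta_2(\D)=1$. A representation over $\mathbb{F}_4$ shows that $2\D$ is representable over $\mathbb{F}_2$, and the problem of \cite{ESG} therefore has a perfect binary solution of dimension two. In contrast, the binary problem $\cJ_\D$ needs exactly $n(\mu+1)$ transmissions in every dimension $n$.
\end{example}

Theorem \ref{thm:poly} also applies to the condition for a linear code in \cite[Theorem 1]{TR}.

\begin{corollary}
\label{cor:scalar}
Fix $\F$. From a generalized index coding problem $\cI$ one can construct in polynomial time a generalized problem $\cJ$ and an integer $K$ with $\beta(\cJ)=2K+l^*$, where $l^*$ is the least length of a scalar linear code for $\cI$. A scalar linear code is optimal for $\cJ$. Consequently it is NP-hard to compute the broadcast rate of a generalized problem over $\F$ with additive error less than $1/2$, even when scalar linear codes are promised to be optimal.
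\end{corollary}

\begin{IEEEproof}
Let $\cI$ have $k$ messages. Let the columns of $U_i$ be the forms known to receiver $i$, and let $w_i$ be its demand. Take (\ref{eq:z}), the polynomials $h_j=1-z_j$, and the equations
\[
w_i=U_iu_i+LZv_i,
\]
where the $k\times k$ matrix $L$ and the vectors $u_i,v_i$ consist of variables. When $z$ has $t$ ones, these equations say that the first $t$ columns of $L$ form a code for $\cI$. So (A) holds with $\tau=l^*$, and Theorem \ref{thm:poly} applies with $K=c_qkM^4$. For the conventional problem given by a graph, $l^*$ is the minrank \cite{BBJK}, which is NP-hard to compute over each finite field \cite{Pe}.
\end{IEEEproof}

Deciding whether the broadcast rate lies strictly below a given integer is undecidable already for conventional problems \cite[Appendix A]{Und}. Corollary \ref{cor:scalar} is of a different kind, since it gives a polynomial-time reduction with a gap of one whole transmission.

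\section{Natural Matroids and the Problem of Thomas and Rajan}
\label{Sec:Old}

In this section we determine, in characteristic two, when $\cI_\D$ has a perfect solution. Let $Y$ be the ground set of $\cN=\cN(\D)$. A subset of $Y$ is a basis of $\cN$ when its vector of intersection sizes with the $\zeta_i$ is a basis vector of $\D$. It is a circuit when that vector is a minimal excluded vector in the sense of \cite{MR}. The construction of \cite[Section V]{TR} can therefore be stated as follows.

\begin{definition}[\cite{TR}]
The messages of $\cI_\D$ are the elements of $Y$ and of a set $X$ of size $k$. There are three types of receivers.
\begin{enumerate}
\item For each basis $B$ of $\cN$ and each $x\in X$, a receiver knows $B$ and demands $x$.
\item For each circuit $C$ of $\cN$ and each $y\in C$, a receiver knows the sum of the messages in $C\setminus\{y\}$ and demands $y$.
\item For each $y\in Y$, a receiver knows $X$ and demands $y$.
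\end{enumerate}
A perfect solution of dimension $n$ has length $n|Y|$.
\end{definition}

This is also the problem that \cite[Section VI]{TR} attaches to the matroid $\cN$. The proof below works for any matroid in place of $\cN$.

\begin{theorem}
\label{thm:old}
If $\cN(\D)$ is binary and $q$ is even, then $\cI_\D$ has a perfect scalar linear solution over $\F$. If $\cN(\D)$ is not binary, then over every $\F$ each code of dimension $n$ for $\cI_\D$, linear or not, has length at least $n(|Y|+1)$.
\end{theorem}

\begin{IEEEproof}
The first assertion uses the code of \cite[Theorem 3]{TR}. Take a binary representation of $\cN$ by vectors $v_y\in\mathbb{F}_2^k$, and transmit $y+\langle X,v_y\rangle$ for each $y\in Y$. The vectors of a basis are independent, and the vectors of a circuit sum to zero. So all three types of receivers can decode.

Suppose that $\cN$ is not binary. Choose an independent set $I$ of size $k-2$ and elements $y_1,y_2,y_3,y_4$ that form $U_{2,4}$ in $\cN/I$. For $j=3,4$ there is a circuit $C_j$ of $\cN$ with $C_j\setminus I=\{y_1,y_2,y_j\}$.

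Let $\Gamma$ be admissible for all receivers. The messages in $I$ and the sum $y_1+y_2$ determine the side information of the receiver for $(C_j,y_j)$. On $\Gamma$ they therefore determine $y_3$ and $y_4$. The set $I\cup\{y_3,y_4\}$ is a basis, so on $\Gamma$ it determines $X$, which in turn determines $Y$. Hence $|\Gamma|\leq q^{(k-1)n}$. There are $|Y|+k$ messages, so (\ref{eq:fibre}) gives $l\geq n(|Y|+1)$.
\end{IEEEproof}

A binary representation of $\cN(\D)$ gives one of $\D$, by taking the span of each $\zeta_i$, and hence one of every $n\D$. So Theorem \ref{thm:old} implies \cite[Theorem 2]{TR}, with a weaker hypothesis and a stronger conclusion.

\begin{example}
For the polymatroid of Example \ref{Eg:TR} we have $|Y|=5$. Contracting one element of $\zeta_1$ in $\cN(\D)$ leaves $U_{2,4}$. So every code of dimension $n$ for $\cI_\D$ has length at least $6n$. The converse of \cite[Theorem 2]{TR} thus cannot be rescued by larger fields, larger dimensions or nonlinear codes, and a different construction is necessary.
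\end{example}

\begin{example}
The bound of Theorem \ref{thm:old} is attained for $U_{2,4}$ with $q=n=2$. Identify $\mathbb{F}_2^2$ with $\mathbb{F}_4=\{0,1,\alpha,\alpha^2\}$. Transmit the message vector modulo the $\mathbb{F}_4$-line spanned by
\[
(y_1,y_2,y_3,y_4;X)=(0,1,\alpha,\alpha^2;1,0).
\]
This takes $10=n(|Y|+1)$ bits. Every Has-set contains a form that is nonzero on this vector, so every receiver recovers all the messages.
\end{example}

\section{Conclusion}
\label{Sec:Concl}

For each finite field we have attached to every discrete polymatroid a generalized index coding problem whose broadcast rate exceeds the perfect rate by exactly the distance from representability over that field. Vector codes, nonlinear codes and a small probability of error give no advantage on these problems. We have also shown that, in characteristic two, the problem of Thomas and Rajan tests whether the natural matroid is binary.

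Some questions remain. The size of $\cJ_\D$ is a polynomial of high degree, and we have not evaluated the constant $c_q$. A sharper form of Lemma \ref{lem:null} would give smaller problems. Our proofs also rely on coded side information, both to force additivity and to fix the field. We do not know whether Corollary \ref{cor:scalar} remains true when $\cJ$ is required to be a conventional index coding problem.

\end{document}
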